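# How Fast Can the Equilibrium Mean-Variance Strategy Be Learned? Sharp Exponents for Incomplete Markets with Bounded Sharpe Ratio

Claude

*Autonomous unpublished manuscript*

We study how much data is needed to learn the equilibrium strategy of the mean-variance criterion for log returns. The market is Brownian and may be incomplete and path-dependent. Its Sharpe ratio is bounded by $\Theta$, its factor drifts are bounded, and no smoothness is assumed. The investor observes $n$ independent continuous paths. She has two classes of at most $N$ strategies, one approximating the growth-optimal strategy and the other the equilibrium. We give a model-free algorithm that uses no value function. In every such market, up to logarithms and a parametric term, it matches a learner who has about $n/\log N$ paths and only has to tell that market from its hardest single alternative. When the classes contain their targets, we also find the worst-case mean squared error over incomplete markets. It is $(\log N/n)^{\min\{1,2\beta\}+o(1)}$, where
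$$\frac1\beta-\beta+2\log\frac1\beta=\frac{\gamma^2(1+2\gamma)}{2(1+\gamma)^4}\,\Theta^2T,$$
$\gamma$ is the risk aversion, and $T$ is the horizon. Past an explicit critical horizon, no algorithm therefore attains the parametric rate uniformly, and the best exponent decays like $1/T$. In complete markets our algorithm attains the parametric exponent at every horizon.

*Key words*: asset allocation; reinforcement learning; equilibrium mean-variance analysis; sample complexity; quadratic BSDE

## 1. Introduction

A dynamic mean-variance investor faces two difficulties. Her criterion is time-inconsistent, so she looks for an equilibrium among her successive selves. She also does not know the market, so she must find that equilibrium from data. Dai, Dong, and Jia (2021; hereafter DDJ) treat both difficulties together, applying reinforcement learning (RL) to the log-return criterion of Dai et al. (2021). They characterize the equilibrium in an incomplete market. For the Gaussian mean return model, they give conditions under which policy iteration converges when policies are evaluated exactly. They leave open the design of an algorithm for general incomplete markets.

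Behind this open problem lies a statistical question: how accurately can the equilibrium be recovered from a finite sample when no model is specified? As DDJ observe, the problem supplies no objective whose empirical version could be maximized. Moreover, each self hedges against the behavior of later selves, so an error on a rare future event can affect today's portfolio.

We answer this question for markets with bounded Sharpe ratio and bounded factor drift, observed continuously over independent episodes. There are three contributions.

(i) We design a model-free algorithm that compares candidate strategies in pairs, using a test portfolio computed forward along each path. It needs only finite classes that approximate the growth-optimal and equilibrium strategies. It estimates neither a value function nor the factor dynamics. See Section 4.

(ii) We prove a guarantee for each individual market. The benchmark is a learner who knows the Sharpe ratio and is told that the factor drift is one of two given processes. Our algorithm matches it up to logarithms, a parametric term, and a factor of about $\log N$ in sample size. See Theorem 1.

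(iii) We determine the minimax exponent for all $\gamma$, $\Theta$, and $T$. The parametric exponent holds in incomplete markets if and only if
$$\frac{\gamma^2(1+2\gamma)}{2(1+\gamma)^4}\,\Theta^2T\le \frac32+\log 4 .$$
The lower bound applies to every algorithm, model-based or not. It needs only one stock, one untraded Brownian motion, and a known Sharpe ratio process. See Theorem 2 and Corollary 1.

### Related Literature

The equilibrium approach to mean-variance analysis is developed by Basak and Chabakauri (2010) and Björk et al. (2017). The criterion and the backward stochastic differential equation (BSDE) used here are due to Dai et al. (2021). Continuous-time exploratory RL begins with Wang et al. (2020), and Jia and Zhou (2022) use martingale orthogonality conditions for policy evaluation.

Several recent papers advance the program of DDJ. Huang et al. (2026) prove exponential convergence of policy iteration for time-inconsistent problems with known smooth coefficients and uncontrolled diffusion. Guo et al. (2026) propose a policy gradient method and prove convergence of its inner iteration. Wang and Zhang (2026) add position constraints to the model of DDJ and test an actor-critic method numerically. Closest in aim is Zhang (2026), who bounds the error of a model-free scheme in terms of its discretization and optimization errors. That result assumes smooth coefficients, uncontrolled diffusion, and a simulator that can be queried at any state. We know of no earlier upper or lower bound on the number of episodes needed in the problem of DDJ. In finite risk-sensitive RL, rare events are known to make the constant in the sample complexity exponential in the horizon (Fei et al. 2020, Essakine and Vernade 2026). Here the horizon enters the exponent of $n$.

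Several of our tools are borrowed. Selection through antisymmetric pairwise tests follows Baraud et al. (2017). Tournaments are used in RL by Xie and Jiang (2021) and van der Laan et al. (2026). The adaptive choice of scale follows Lepskii (1991), and the two-point benchmark follows Donoho and Liu (1991) and Cai and Low (2015). Our worst-case estimate is of reverse Hölder type (Kazamaki 1994). We prove it by the Bellman function method, which Slavin and Vasyunin (2011) use for the sharp John–Nirenberg inequality. What is new is the test portfolio, its link to the hardest alternative market, and the exponent.

Section 2 sets up the model, and Section 3 describes the equilibrium. Section 4 presents the algorithm, Section 5 states the learning rates, and Section 6 concludes. Proofs are in the E-Companion.

## 2. Model Setup

### 2.1. Market Environment

Fix $T,\gamma,\Theta>0$ and integers $d\ge1$ and $k\ge0$. Let $(\xi,\zeta)$ be the coordinate process on $C([0,T];\mathbb R^d\times\mathbb R^k)$, with Wiener measure $\mathbb W$ and the augmented filtration $(\mathcal F_t)$. All processes are progressively measurable.

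A **market** is a pair $m=(\theta,b)$ with $|\theta|\le\Theta$ and $b$ bounded. The bound on $b$ need not be known and enters none of our constants. The law of the market is the Girsanov measure $\mathbb P^m\sim\mathbb W$ under which
$$d\xi_t=\theta_t\,dt+dB_t,\qquad d\zeta_t=b_t\,dt+d\tilde B_t, \tag{1}$$
where $(B,\tilde B)$ is a Brownian motion. The process $\xi$ collects the excess returns of $d$ stocks, normalized by their volatility matrix $\sigma$. Thus $\theta$ is the Sharpe ratio. The process $\zeta$ drives the untraded factors, and the market is complete when $k=0$. We treat volatilities as known, since quadratic variation reveals them along each path.

For example, DDJ consider a stock $S$ and a factor $X$ with volatility $\nu>0$ and correlation $\rho$. If $|\rho|<1$, put $d\xi=(dS/S-r\,dt)/\sigma$ and $d\zeta=(dX/\nu-\rho\,d\xi)/\sqrt{1-\rho^2}$. Their model then has the form (1), provided that $\nu$ is Lipschitz and the resulting $\theta$ and $b$ are bounded.

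For a process $u$, write
$$I(u)=\int_0^T|u_t|^2dt,\qquad \|u\|^2=\mathbb E\,I(u),\qquad \|u\|_*^2=\sup_{\tau}\Big\|\mathbb E_\tau\!\int_\tau^T|u_t|^2dt\Big\|_\infty ,$$
where $\tau$ ranges over stopping times. Expectations are under $\mathbb P^m$, and we add the subscript $m$ when needed.

A **strategy** is an $\mathbb R^d$-valued process $\pi$ with $I(\pi)<\infty$. It equals $\sigma^\top$ times the vector of wealth fractions held in the stocks. Its excess log return is
$$R^\pi_t=\int_0^t\pi_s\cdot d\xi_s-\frac12\int_0^t|\pi_s|^2ds .$$
The growth-optimal strategy is $\pi=\theta$.

### 2.2. Mean-Variance Problem

The investor at time $t$ evaluates $\mathbb E_t[R^\pi_T]-\frac\gamma2\mathrm{Var}_t[R^\pi_T]$. For $\|\pi\|_*<\infty$, put $Y^\pi_t=\mathbb E_t[R^\pi_T-R^\pi_t]$, and let $Z^\pi$ and $\tilde Z^\pi$ be its integrands against $B$ and $\tilde B$. A brief deviation to the position $v$ changes the criterion at the rate $H_t(v)-H_t(\pi_t)$, where
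$$H_t(v)=v\cdot\theta_t-\tfrac12|v|^2-\tfrac\gamma2|v+Z^\pi_t|^2 ;$$
see Dai et al. (2021) and the proof of Theorem 1 in DDJ. We use this local form of their equilibrium condition.

**Definition 1.** A strategy $\pi$ is an **equilibrium** if $\|\pi\|_*<\infty$ and $\pi_t$ maximizes $H_t$ almost everywhere, that is, $\pi=(\theta-\gamma Z^\pi)/(1+\gamma)$.

Each market has exactly one equilibrium (Proposition 1), denoted by $\pi^m$ or $\pi^*$. The entropy-regularized equilibrium of DDJ is Gaussian with mean $\pi^*$ and, in our units, a known variance. Learning it therefore amounts to learning $\pi^*$.

### 2.3. Learning Problem

An **episode** is one path of $(\xi,\zeta)$. A **learner** maps independent episodes, possibly with extra randomization, to a strategy $\hat\pi$. Trading does not move prices, so this covers every RL algorithm that interacts with the market over whole episodes, however it explores. The risk of a learner is
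$$\mathrm{Risk}_m(\hat\pi)=\mathbf E\,\|\hat\pi-\pi^m\|_m^2 ,$$
where $\mathbf E$ averages over the training data. This loss has an economic meaning. A self who plays $\hat\pi_t$ while her successors play the equilibrium loses at the rate $\frac{1+\gamma}2|\hat\pi_t-\pi^m_t|^2$.

We use two benchmarks. The **two-point risk** at $m=(\theta,b)$ is
$$\mathfrak r_m(n)=\sup_{m^\dagger=(\theta,b^\dagger)}\ \inf_{\hat\pi}\ \max\{\mathrm{Risk}_m(\hat\pi),\mathrm{Risk}_{m^\dagger}(\hat\pi)\}, \tag{2}$$
where $\hat\pi$ uses $n$ episodes and may depend on both markets. The **minimax risk** is
$$\mathfrak R(n,N)=\sup_{\Pi_0,\Pi_1}\ \inf_{\hat\pi}\ \sup_{m:\ \theta\in\Pi_0,\ \pi^m\in\Pi_1}\mathrm{Risk}_m(\hat\pi). \tag{3}$$
Here and below, $\Pi_0$ and $\Pi_1$ are classes of at most $N$ strategies each, and the members of $\Pi_0$ are bounded by $\Theta$.

## 3. Equilibrium Strategy

Set
$$\kappa=\frac{\gamma}{1+\gamma},\qquad a=\kappa^2,\qquad L=\frac{a(1-a)}2\Theta^2T=\frac{\gamma^2(1+2\gamma)}{2(1+\gamma)^4}\Theta^2T. \tag{4}$$
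The next statement is the BSDE characterization of Dai et al. (2021) in rescaled variables, together with the bounds we need.

**Proposition 1.** *Every market has a unique equilibrium $\pi^*$. The processes $y=aY^{\pi^*}$, $\eta^*=\kappa(\theta-\pi^*)$, and $z=a\tilde Z^{\pi^*}$ form the unique solution with bounded $y$ of*
$$dy_t=\tfrac12\big(|\eta^*_t|^2-a|\theta_t|^2\big)dt+(\eta^*_t-a\theta_t)\cdot dB_t+z_t\cdot d\tilde B_t,\qquad y_T=0. \tag{5}$$
*Moreover, $0\le y\le L$, and $\|\eta^*\|_*+\|z\|_*$ is bounded by a constant that depends only on $\gamma,\Theta,T$.*

Integrating (5) gives
$$\int_0^T(a\theta-\eta^*)\cdot dB+\frac12\int_0^T\big(a|\theta|^2-|\eta^*|^2\big)dt=y_0+\int_0^Tz\cdot d\tilde B. \tag{6}$$
The left side depends only on the observed path and on the strategies $\theta$ and $\pi^*$. The right side is uncorrelated with every square-integrable martingale $\int g\cdot dB$. A candidate equilibrium can thus be tested without a value function, once we choose a suitable $g$.

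## 4. RL Algorithm Design

The algorithm takes $2n$ episodes, the classes $\Pi_0$ and $\Pi_1$, and a tolerance $\varepsilon$. Put $M=\log^2(1/\varepsilon)$.

**Candidates.** Let $\hat\theta\in\Pi_0$ maximize the average log return over the first $n$ episodes, and put $\hat B=\xi-\int\hat\theta\,dt$. For each $\pi\in\Pi_1$, form the process $\kappa(\hat\theta-\pi)$, and set it to zero once the time integral of its square reaches $M$. Let $\mathcal H$ be the set of these processes, so that $I(\eta)\le M$ for $\eta\in\mathcal H$. In imitation of (6), define
$$\Lambda^\eta_t=\int_0^t(a\hat\theta-\eta)\cdot d\hat B+\frac12\int_0^t\big(a|\hat\theta|^2-|\eta|^2\big)ds .$$

**Test portfolio.** Given $\eta,\eta'\in\mathcal H$ and a level $K$, put $\Delta=\eta-\eta'$ and solve
$$dG_t=g_t\cdot d\hat B_t,\qquad g=-\big(G^+\eta-G^-\eta'+\Delta\big)\mathbf 1_{[0,\tau]},\qquad G_0=0. \tag{7}$$
Here $G^\pm=\max\{\pm G,0\}$, and $\tau$ is the first time that $|G|=K$, capped at $T$. This is a stopped Lipschitz equation driven by continuous semimartingales, so it has a unique solution. It is designed so that
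$$-g\cdot\Delta-\tfrac12G\big(|\eta|^2-|\eta'|^2\big)=\big(1+\tfrac12|G|\big)|\Delta|^2\quad\text{on }[0,\tau]. \tag{8}$$
When $\hat\theta=\theta$, the left side is the drift of $G(\Lambda^\eta-\Lambda^{\eta'})$. The test portfolio therefore turns the distance between two candidates into an observable covariance.

**Pairwise comparison.** Let $[\,\cdot\,]$ denote clipping to $[-M,M]$, and define
$$\psi_K(\eta,\eta')=\tfrac12G_T\big([\Lambda^\eta_T]+[\Lambda^{\eta'}_T]\big)+\frac MK\,G_T|G_T|. \tag{9}$$
Exchanging $\eta$ and $\eta'$ changes the sign of $G$, so $\psi_K$ is antisymmetric. In (7), $G^+$ compounds with $\eta$ and $G^-$ with $\eta'$. The last term of (9) charges each candidate for the part that it drives, which is why we need no tail assumption on wrong candidates. Write $\hat\psi_K$ for the average of $\psi_K$ over the last $n$ episodes.

**Algorithm 1 (Equilibrium tournament).**

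1. Compute $\hat\theta$ and $\mathcal H$, and set $\mathcal S=\mathcal H$.
2. Let $K$ run through the powers of two in $[M,\varepsilon^{-3}]$ in decreasing order. Compute
$$\mathcal C_K=\Big\{\eta\in\mathcal H:\ \max_{\eta'\in\mathcal H}\hat\psi_K(\eta,\eta')\le M^3K\varepsilon^2\Big\}.$$
If $\mathcal S\cap\mathcal C_K$ is empty, leave the loop. Otherwise replace $\mathcal S$ by $\mathcal S\cap\mathcal C_K$.
3. Pick any $\hat\eta\in\mathcal S$, and output $\hat\pi=\hat\theta-\hat\eta/\kappa$.

The algorithm evaluates $O(nN^2\log(1/\varepsilon))$ path functionals.

## 5. Learning Rates

Let $\beta\in(0,1)$ be the unique solution of
$$\frac1\beta-\beta+2\log\frac1\beta=L,\qquad\text{and put}\quad \alpha=\min\{1,2\beta\}. \tag{10}$$

### 5.1. Upper Bounds

**Theorem 1.** *Let $m$ be any market. Suppose that*
$$\min_{\vartheta\in\Pi_0}\|\vartheta-\theta\|\le\varepsilon,\qquad \min_{\pi\in\Pi_1}\|\pi-\pi^*\|\le\varepsilon,\qquad n\varepsilon^2\ge\log N+3\log(1/\varepsilon).$$
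*For $\varepsilon\le\varepsilon_0$, Algorithm 1 satisfies*
$$\mathrm{Risk}_m(\hat\pi)\le \Upsilon\log^{20}(1/\varepsilon)$$
*with each of the following choices of $\Upsilon$.*

*(i) $\Upsilon=\varepsilon^2+\mathfrak r_m(\lceil\varepsilon^{-2}\rceil)$. Here $\varepsilon_0>0$ depends only on $\gamma,\Theta,T$.*

*(ii) $\Upsilon=\varepsilon^{4\beta'}$, for any $\beta'\in(0,\frac12]$ with $\beta'<\beta$. Here $\varepsilon_0$ also depends on $\beta'$.*

*(iii) $\Upsilon=\varepsilon^2$, if the process $z$ in (5) is bounded, and in particular if the market is complete. Here $\varepsilon_0$ also depends on the bound on $z$.*

The same algorithm attains all three bounds without being told which is smallest. No constant depends on the number of stocks or factors. Since the theorem allows approximation error, it also applies to an infinite class through any finite $\varepsilon$-net.

The proof of (i) turns the test portfolio into a market. If the part of $G$ driven by the best candidate has large variance, we use it to perturb the factor drift. The perturbed market is statistically close to $m$, but its equilibrium is far from $\pi^m$. So the test is noisy only where every learner has difficulty.

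### 5.2. Lower Bound and Critical Horizon

**Theorem 2.** *Let $k\ge1$ and $\alpha'>\alpha$. There are a constant $c>0$ and a Sharpe ratio process $\theta$, with $|\theta|\in\{0,\Theta\}$, that have the following property. For all integers $1\le D\le n$, there are $2^D$ markets $m_\omega=(\theta,b^\omega)$, $\omega\in\{0,1\}^D$, with $|b^\omega|\le1$ and $b^0=0$, such that every learner using $n$ episodes satisfies*
$$\max_\omega\mathrm{Risk}_{m_\omega}(\hat\pi)\ge c\,(D/n)^{\alpha'}.$$
*In particular, the single market $m=(\theta,0)$ has $\mathfrak r_m(n)\ge cn^{-\alpha'}$ for every $n$.*

**Corollary 1.** *Let $k\ge1$. As $\log N/n\to0$ with $N\ge2$,*
$$\mathfrak R(n,N)=\Big(\frac{\log N}{n}\Big)^{\alpha+o(1)}.$$
*We have $\alpha=1$ if and only if $L\le\frac32+\log4$, and $\alpha\sim2/L$ as $L\to\infty$.*

The mechanism can be read from (5) with $\theta=0$. Untraded noise moves $y$ as a martingale, whereas traded noise moves $e^{-y}$ as a martingale. Suppose that $y$ rises by $h$ through untraded noise and falls back through traded noise. What happens afterwards influences the present value of $y$ with weight $e^h$ times its probability. Repeated cycles compound this factor, so an event too rare to appear in the sample can still affect today's hedge. The constraint $0\le y\le L$ limits how likely a cycle can be, and the best placement of the cycle gives (10).

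**Table 1.** Episodes needed for worst-case root mean squared error $\delta$ when $\gamma=2$ and $N$ is fixed, up to $o(1)$ in the exponent. The values of $\Theta^2T$ are computed from (10) and rounded.

| $\Theta^2T$ | up to 23.4 | 39.4 | 52.8 | 97.5 |
|---|---|---|---|---|
| Episodes | $\delta^{-2}$ | $\delta^{-3}$ | $\delta^{-4}$ | $\delta^{-8}$ |

The myopic demand $\theta/(1+\gamma)$ can be learned at the parametric rate at every horizon (Lemma EC.1). The slow rate comes entirely from the hedging demand.

## 6. Conclusions

With bounded Sharpe ratio and factor drift, the equilibrium mean-variance strategy can be learned from continuous paths without a model, a value function, or smoothness. One algorithm adapts to the difficulty of each market and attains the minimax exponent. In incomplete markets that exponent falls below one at an explicit horizon.

Several questions remain. Our assumptions exclude the Gaussian mean return model, whose Sharpe ratio is unbounded. The algorithm enumerates pairs of candidates, and we have not optimized its logarithmic factors or analyzed discrete sampling. The hard markets are path-dependent, and narrower model classes can be easier, as Theorem 1(iii) shows. Finally, the lower bound concerns distance to the equilibrium. It does not address the weaker goal of making one-shot deviations nearly unprofitable.

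## References

Baraud Y, Birgé L, Sart M (2017) A new method for estimation and model selection: ρ-estimation. *Inventiones Mathematicae* 207:425–517.

Basak S, Chabakauri G (2010) Dynamic mean-variance asset allocation. *Review of Financial Studies* 23:2970–3016.

Björk T, Khapko M, Murgoci A (2017) On time-inconsistent stochastic control in continuous time. *Finance and Stochastics* 21:331–360.

Cai TT, Low MG (2015) A framework for estimation of convex functions. *Statistica Sinica* 25:423–456.

Dai M, Dong Y, Jia Y (2021) Learning equilibrium mean-variance strategy. NUS RMI Working Paper 2021-02. Published in *Mathematical Finance* 33 (2023).

Dai M, Jin H, Kou S, Xu Y (2021) A dynamic mean-variance analysis for log returns. *Management Science* 67:1093–1108.

Donoho DL, Liu RC (1991) Geometrizing rates of convergence, II. *Annals of Statistics* 19:633–667.

Essakine A, Vernade C (2026) Tight sample complexity bounds for entropic best policy identification. arXiv:2605.13717.

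Fei Y, Yang Z, Chen Y, Wang Z, Xie Q (2020) Risk-sensitive reinforcement learning: Near-optimal risk-sample tradeoff in regret. *Advances in Neural Information Processing Systems* 33.

Guo X, Huang Y, Yu X (2026) Deterministic policy gradient for learning equilibrium in time-inconsistent control problems. arXiv:2606.11798.

Huang YJ, Yu X, Zhang K (2026) Policy iteration achieves regularized equilibrium under time inconsistency. arXiv:2603.06145.

Jia Y, Zhou XY (2022) Policy evaluation and temporal-difference learning in continuous time and space: A martingale approach. *Journal of Machine Learning Research* 23.

Kazamaki N (1994) *Continuous Exponential Martingales and BMO* (Springer).

Kobylanski M (2000) Backward stochastic differential equations and partial differential equations with quadratic growth. *Annals of Probability* 28:558–602.

Lepskii OV (1991) On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications* 35:454–466.

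Slavin L, Vasyunin V (2011) Sharp results in the integral-form John–Nirenberg inequality. *Transactions of the AMS* 363:4135–4169.

van der Laan L, Syrgkanis V, Kallus N (2026) Model selection for off-policy evaluation via Bellman tournaments. arXiv:2610.35748.

Wang H, Zariphopoulou T, Zhou XY (2020) Reinforcement learning in continuous time and space: A stochastic control approach. *Journal of Machine Learning Research* 21.

Wang K, Zhang F (2026) Learning exploratory equilibrium mean-variance strategies under position constraints. arXiv:2612.26265.

Xie T, Jiang N (2021) Batch value-function approximation with only realizability. *International Conference on Machine Learning*.

Zhang K (2026) A model-free reinforcement learning algorithm for exploratory time-inconsistent stochastic control problems. arXiv:2612.06995.

# E-Companion

## EC.1. Preliminaries

In EC.1 and EC.2, the positive constants $c$ and $C$ may change from line to line. They depend only on the quantities allowed for $\varepsilon_0$ in Theorem 1. We take $\varepsilon$ small in terms of the same quantities, so that $M$ exceeds any such constant.

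We use two standard facts about a process $u$ with $\|u\|_*<\infty$ (Kazamaki 1994, Chapters 2 and 3).

**(B1)** For every stopping time $\tau$ and integer $j\ge1$, $\mathbb E_\tau[(\int_\tau^T|u|^2dt)^j]\le j!\,\|u\|_*^{2j}$.

**(B2)** The stochastic exponential $\mathcal E$ of $-\int u\cdot dB$ is the density of a probability $\mathbb Q^u$, under which $(B+\int u\,dt,\tilde B)$ is a Brownian motion. There are $q>1$ and $C'$, depending only on an upper bound for $\|u\|_*$, such that $\mathbb E_\tau[(\mathcal E_T/\mathcal E_\tau)^q]\le C'$ for all $\tau$.

By (B1), $I(u)$ has an exponential tail. Hence
$$\|u\|_*\le C\quad\Longrightarrow\quad \mathbb P\big(I(u)\ge M/4\big)\le\varepsilon^8. \tag{EC.1}$$

*Proof of Proposition 1.* The drift of $R^\pi$ is $\frac12(|\theta|^2-|\theta-\pi|^2)$. If $\pi$ is an equilibrium, then $Y^\pi$ is bounded and $\theta-\pi=\kappa(\theta+Z^\pi)$. This gives (5).

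Conversely, let $(y,\eta,z)$ solve (5) with $y$ bounded. Localizing and taking conditional expectations gives $\|\eta\|_*^2\le4\|y\|_\infty+a\Theta^2T$. The local martingale part of $y$ is then dominated by an integrable variable. So $y=aY^\pi$ for $\pi=\theta-\eta/\kappa$, and $\pi$ is an equilibrium.

Under $\mathbb W$, with unknown integrands $(\eta-a\theta,z)$, equation (5) is a scalar Brownian BSDE with zero terminal value. Its driver is continuous in the integrands, has quadratic growth, and does not involve $y$. Such an equation has a bounded solution (Kobylanski 2000, Theorem 2.3). The difference of two bounded solutions is a bounded local martingale under $\mathbb Q^{(\eta+\eta')/2}$ with terminal value zero, so it vanishes.

Finally,
$$\tfrac12(|\eta|^2-a|\theta|^2)=(\eta-a\theta)\cdot\tfrac12(\eta+a\theta)-\tfrac12a(1-a)|\theta|^2 .$$
Under $\mathbb Q^{(\eta+a\theta)/2}$, therefore, $y_t$ is the conditional expectation of $\frac12a(1-a)\int_t^T|\theta|^2ds$. Thus $0\le y\le L$. Itô's formula for $y^2$ now gives
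$$\mathbb E_\tau\int_\tau^T\big(|\eta-a\theta|^2+|z|^2\big)dt\le L^2+La\Theta^2T.\qquad\square$$

## EC.2. Proof of Theorem 1

### EC.2.1. The Candidates

Put $f=\theta-\hat\theta$, so that $d\hat B=dB+f\,dt$ and $|f|\le2\Theta$.

**Lemma EC.1.** *With probability at least $1-(N+1)e^{-n\varepsilon^2}$, we have $\|f\|\le C\varepsilon$, and some $\eta^\circ\in\mathcal H$ satisfies $\|\eta^\circ-\eta^*\|\le C\varepsilon$.*

*Proof.* For $\vartheta\in\Pi_0$, put $u=\vartheta-\theta$ and $F_\vartheta=R^\vartheta_T-R^\theta_T=\int u\cdot dB-\frac12I(u)$. Since $I(u)\le4\Theta^2T$, Cauchy–Schwarz against an exponential martingale gives
$$\mathbb Ee^{F_\vartheta/4}\le(\mathbb Ee^{-I(u)/8})^{1/2}\le e^{-c\|u\|^2},\qquad \mathbb Ee^{-F_\vartheta}\le(\mathbb Ee^{3I(u)})^{1/2}\le e^{C\|u\|^2}.$$
Apply Markov's inequality and a union bound. With the stated probability, the sample mean of every $F_\vartheta$ is at most $-4c\|\vartheta-\theta\|^2+4\varepsilon^2$, and that of the best approximation is at least $-C\varepsilon^2$. Hence $\|f\|\le C\varepsilon$.

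Choose $\pi\in\Pi_1$ with $\|\pi-\pi^*\|\le\varepsilon$, and put $\tilde\eta=\kappa(\hat\theta-\pi)$. Then $\|\tilde\eta-\eta^*\|\le C\varepsilon$. Its truncation $\eta^\circ\in\mathcal H$ satisfies
$$\|\eta^\circ-\eta^*\|^2\le\|\tilde\eta-\eta^*\|^2+\|\eta^*\|_*^2\,\mathbb P(I(\tilde\eta)\ge M).$$
On the last event, either $I(\eta^*)\ge M/4$ or $I(\tilde\eta-\eta^*)\ge M/4$. By (EC.1) and Markov's inequality, its probability is at most $C\varepsilon^2$. $\square$

We now condition on the first $n$ episodes and assume the conclusion of Lemma EC.1. For $\eta\in\mathcal H$ and a level $K$ of the algorithm, the symbols $\Delta,G,g,\tau$ refer to the pair $(\eta,\eta^\circ)$. Note that $I(\Delta)\le4M$ and $K\ge M$.

### EC.2.2. One Comparison

**Lemma EC.2.** *For each $\eta$ and $K$, with probability at least $1-e^{-n\varepsilon^2}$,*
$$\hat\psi_K(\eta,\eta^\circ)\ge\frac12\|\Delta\|^2-\frac{2M}K\mathbb E(G_T^-)^2-CMK\varepsilon^2 .$$

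*Proof.* Put $v^2=\mathbb EG_T^2+K^2\varepsilon^2$.

*Step 1: a priori bounds.* Itô's formula gives $\mathbb EG_T^2\ge\|g\|^2-2K\|g\|\|f\|$. With Doob's inequality and the bound on $|f|$, this yields
$$\|g\|^2+\mathbb E\sup_tG_t^2\le Cv^2. \tag{EC.2}$$
For any candidate $\eta'$, the finite variation part of $\Lambda^{\eta'}$ is bounded by $M/2+C\sqrt M\le0.6M$. Its martingale part has quadratic variation at most $2M$. Thus $\bar\Lambda=\sup_t|\Lambda^{\eta'}_t|$ satisfies $\mathbb P(\bar\Lambda>s)\le2e^{-s^2/(25M)}$ for $s\ge M$. Consequently,
$$\mathbb E\big[\bar\Lambda^2\mathbf 1_{\{\bar\Lambda>M\}}\big]\le\varepsilon^2,\qquad \|\Lambda^{\eta'}f\|\le CM\varepsilon. \tag{EC.3}$$

*Step 2: the mean.* Let $X$ be either $\Lambda^{\eta^\circ}+y$ or $\Lambda^\eta-\Lambda^{\eta^\circ}$. Write $\mu^X$ for its drift and $\sigma^X$ for its integrand against $B$. The product rule gives
$$\mathbb E[G_TX_T]=\mathbb E\int_0^T\big(g\cdot\sigma^X+G\mu^X+X\,g\cdot f\big)dt. \tag{EC.4}$$
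The stochastic integrals have mean zero because $G$ and $I(g)$ are bounded, while $\sup|X|$ and the martingale part of $X$ are square integrable. By (EC.2) and (EC.3), the last term of (EC.4) contributes at most $CM\varepsilon v$ in absolute value.

First take $X=\Lambda^{\eta^\circ}+y$, so that $X_T=\Lambda_T^{\eta^\circ}$. By (5),
$$\sigma^X=\eta^*-\eta^\circ-af,\qquad \mu^X=(a\hat\theta-\eta^\circ)\cdot f+\tfrac a2(|\hat\theta|^2-|\theta|^2)+\tfrac12(|\eta^*|^2-|\eta^\circ|^2).$$
With $u=|f|+|\eta^\circ-\eta^*|$, we have $\|u\|\le C\varepsilon$, $|\sigma^X|\le u$, and $|\mu^X|\le C(1+|\eta^\circ|)u+u^2$. Use (EC.2), $I(\eta^\circ)\le M$, and $K\varepsilon^2\le\varepsilon v$ to obtain
$$|\mathbb E[G_T\Lambda_T^{\eta^\circ}]|\le CM\varepsilon v. \tag{EC.5}$$

Next take $X=\Lambda^\eta-\Lambda^{\eta^\circ}$. Then $\sigma^X=-\Delta$ and $\mu^X=-\Delta\cdot f-\frac12(|\eta|^2-|\eta^\circ|^2)$. The term $G\Delta\cdot f$ contributes at most $C\sqrt M\varepsilon v$. Before $\tau$ we use (8). After $\tau$ we have $g=0$ and $|G|=K$. Hence
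$$\mathbb E[G_TX_T]\ge\|\Delta\|^2-\big(4M+\tfrac12MK\big)\mathbb P(\tau<T)-CM\varepsilon v\ge\|\Delta\|^2-\frac MK\mathbb EG_T^2-CM\varepsilon v,$$
because $\mathbb P(\tau<T)\le\mathbb EG_T^2/K^2$ and $K\ge8$. Combine this with (EC.5). Clipping costs at most $\varepsilon v$ by (EC.3), so
$$\mathbb E\psi_K(\eta,\eta^\circ)\ge\frac12\|\Delta\|^2-\frac M{2K}\mathbb EG_T^2+\frac MK\mathbb E\big[G_T|G_T|\big]-CM\varepsilon v .$$

*Step 3: sampling.* We have $|\psi_K|\le2M|G_T|\le2MK$. By Bernstein's inequality, $\hat\psi_K\ge\mathbb E\psi_K-CM\varepsilon v$ with probability at least $1-e^{-n\varepsilon^2}$. To finish, use $CM\varepsilon v\le\frac M{2K}\mathbb EG_T^2+C'MK\varepsilon^2$ and the identity $G|G|-G^2=-2(G^-)^2$. $\square$

### EC.2.3. Moments of the Test Portfolio

It remains to bound $\mathbb E(G_T^-)^2$. If $\|\Delta\|=0$, then $G=0$, so assume $\|\Delta\|>0$. On $[0,\tau]$ define
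$$s_t^2=\|\Delta\|^2+\int_0^t|\Delta_r|^2dr,\qquad x_t=\sqrt{(G_t^-)^2+s_t^2}.$$
Then $G_T^-\le x_\tau$ and $\|\Delta\|=x_0\le x\le2K$. On $\{G<0\}$ we have $g=G^-\eta^\circ-\Delta$. Itô's formula therefore gives
$$dx=-h\cdot d\hat B+dA,\qquad h=x\eta^\circ+w, \tag{EC.6}$$
where $A_0=0$ and
$$w=-\frac{s^2}x\eta^\circ-\frac{G^-}x\Delta,\qquad \frac{dA}{dt}=\frac{s^2}{2x^3}\mathbf 1_{\{G<0\}}|g|^2+\frac{|\Delta|^2}{2x}\ge0 .$$
Set $h=w=0$ after $\tau$. Both $|w|^2$ and $x\,dA/dt$ are at most $2(s^2|\eta^\circ|^2+|\Delta|^2)$. Also $x\ge s$, $\int_0^\tau|\Delta|^2s^{-1}dt\le2s_\tau$, and $\mathbb Es_\tau^2\le2\|\Delta\|^2$. It follows that
$$\|w\|^2+\mathbb E\int_0^\tau x\,dA\le CM\|\Delta\|^2,\qquad \mathbb EA_\tau^2\le CM^2\|\Delta\|^2. \tag{EC.7}$$

Define the operator $\mathcal L_p\phi=\phi''-(2p-1)\phi'+p(p-1)\phi$.

**Lemma EC.3.** *Let $1<p\le2$, and let $\phi\in C^2[0,L]$ satisfy $\phi>0$ and $\mathcal L_p\phi<0$. Then, with $C$ depending also on $p$ and $\phi$,*
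$$\mathbb Ex_\tau^p+\mathbb E\int_0^\tau x^p|\eta^*|^2dt\le C\Big(M\|\Delta\|^p+K^p\varepsilon^2+\mathbb E\int_0^\tau x^p\,\phi''(y)^+|z|^2dt\Big).$$
*If $z$ is bounded, the last term may be omitted, with $C$ depending on the bound.*

*Proof.* Write $h=x(\eta^*+\chi)$, where $\chi=\eta^\circ-\eta^*+w/x$, and put $\dot A=dA/dt$. By (5) and (EC.6), the drift of $x^p\phi(y)$ is $x^p$ times
$$\begin{aligned}&p\phi\Big(\frac{\dot A}x-(\eta^*+\chi)\cdot f\Big)+\frac{p(p-1)}2\phi|\eta^*+\chi|^2-p\phi'(\eta^*+\chi)\cdot(\eta^*-a\theta)\\&\qquad+\frac{\phi'}2\big(|\eta^*|^2-a|\theta|^2\big)+\frac{\phi''}2\big(|\eta^*-a\theta|^2+|z|^2\big).\end{aligned}$$
The coefficient of $|\eta^*|^2$ is $\frac12\mathcal L_p\phi$, which is negative and bounded away from zero. Since $f$ and $\theta$ are bounded, Young's inequality bounds the display by
$$-c|\eta^*|^2+\tfrac12\phi''|z|^2+C\big(1+|\chi|^2+\dot A/x\big).$$
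From $x^p\le(2K)^p$, $x^{p-2}\le\|\Delta\|^{p-2}$, and (EC.7),
$$\mathbb E\int_0^\tau x^p\big(|\chi|^2+\dot A/x\big)dt\le C\big(K^p\varepsilon^2+M\|\Delta\|^p\big).$$
Take expectations and apply Gronwall's inequality to $t\mapsto\mathbb Ex_{t\wedge\tau}^p$. A bounded $z$ is absorbed in the Gronwall term. $\square$

The next lemma is the source of the exponent.

**Lemma EC.4.** *If $1<p<1/(1-\beta)$, there is a positive concave $\phi\in C^2[0,L]$ with $\mathcal L_p\phi<0$.*

*Proof.* For $q>1$, put
$$l_q=\frac1q+\frac1{q-1},\qquad L_q=l_q+2\log\frac q{q-1}.$$
Both are decreasing in $q$, and (10) says that $L_{1/(1-\beta)}=L$. Choose $q\in(p,1/(1-\beta))$, so that $L_q>L$. Define
$$\varphi(t)=\begin{cases}t,&0\le t\le l_q,\\[2pt] \frac q{q-1}e^{(q-1)(t-l_q)}-\frac{q-1}qe^{q(t-l_q)},&l_q\le t\le L_q.\end{cases}$$
At $l_q$, both pieces have value $l_q$, slope $1$, and second derivative $0$. On the second piece,
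$$\varphi''=q(q-1)\big(e^{(q-1)(t-l_q)}-e^{q(t-l_q)}\big)\le0 .$$
Also $\varphi(L_q)=0$. So $\varphi$ is $C^2$, concave, and positive on $(0,L_q)$.

On the first piece, $\mathcal L_p\varphi=p(p-1)(t-l_p)<0$, since $l_q<l_p$. On the second piece, $\mathcal L_q\varphi=0$, and log-concavity gives $\varphi'/\varphi\le1/l_q<q/2$ for $t<L_q$. Therefore
$$\mathcal L_p\varphi=(q-p)\big(2\varphi'-(p+q-1)\varphi\big)<0 .$$
Take $\phi(t)=\varphi(t+(L_q-L)/2)$. $\square$

### EC.2.4. The Variance Bound

**Lemma EC.5.** *For each choice of $\Upsilon$ in Theorem 1,*
$$\mathbb Ex_\tau^2\le C\big(MK^2\varepsilon^2+M^4\|\Delta\|^2\,\Upsilon/\varepsilon^2\big).$$

*Proof for (ii).* Put $p=1/(1-\beta')$. Lemmas EC.3 and EC.4, together with $x\le2K$, give
$$\mathbb Ex_\tau^2\le C\big(MK^{2-p}\|\Delta\|^p+K^2\varepsilon^2\big).$$
The weighted arithmetic-geometric mean inequality gives $K^{2-p}\|\Delta\|^p\le K^2\varepsilon^2+\|\Delta\|^2\varepsilon^{2-4/p}$. Finally, $\varepsilon^{2-4/p}=\Upsilon/\varepsilon^2$.

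*Proof for (iii).* Apply Lemma EC.3 with $p=2$ and $\phi(t)=e^{3t/2}$, for which $\mathcal L_2\phi=-\phi/4$.

*Proof for (i).* Put
$$V=\mathbb E\int_0^\tau x^2|z|^2dt,\qquad V_0=M^2\|\Delta\|^2+K^2\varepsilon^2 .$$
Lemma EC.3 with $p=2$ and $\phi(t)=e^{3t/2}$, followed by (EC.6), (EC.7), and Doob's inequality, gives
$$\|h\|^2+\mathbb E\sup_{t\le\tau}x_t^2\le C(V_0+V). \tag{EC.8}$$
If $V\le MV_0$, we are done. Assume that $V>MV_0$.

*Step 1: an alternative market.* Put $\lambda=\varepsilon/(2\sqrt V)$, so that $\lambda K\le M^{-1/2}$. Let $z^\flat=z\mathbf 1_{\{|z|\le\ell\}}$, with $\ell$ so large that $\mathbb E\int_0^\tau x^2|z^\flat|^2dt\ge V/2$. Define
$$\bar b=-\lambda xz^\flat\mathbf 1_{[0,\tau]},\qquad m^\dagger=(\theta,b+\bar b).$$
Then $m^\dagger$ is a market, $\|\bar b\|\le\varepsilon/2$, and $\|\bar b\|_*\le C$. Let $(y^\dagger,\eta^\dagger,z^\dagger)$ solve (5) in $m^\dagger$. All norms below remain those of $m$.

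Under $\mathbb P^m$, the equation for $y^\dagger$ has the additional drift $-\bar b\cdot z^\dagger$. Apply Itô's formula to $(y^\dagger)^2$, using $0\le y^\dagger\le L$ and $2L|\bar b||z^\dagger|\le\frac12|z^\dagger|^2+2L^2|\bar b|^2$. This gives $\|\eta^\dagger\|_*+\|z^\dagger\|_*\le C$.

Put $(\bar y,\bar\eta,\bar z)=(y^\dagger-y,\eta^\dagger-\eta^*,z^\dagger-z)$ and $u=\eta^*+\bar\eta/2$. Then
$$d\bar y=(\bar\eta\cdot u-\bar b\cdot z^\dagger)dt+\bar\eta\cdot dB+\bar z\cdot d\tilde B,\qquad\bar y_T=0. \tag{EC.9}$$
Thus $\bar y_t=\mathbb E_t^{\mathbb Q^u}\int_t^T\bar b\cdot z^\dagger ds$, and in particular $\bar y_\tau=0$. Since $|\bar b|\le2\lambda K|z|$, Hölder's inequality with (B1) and (B2) gives $|\bar y|\le C\lambda K$. Itô's formula for $\bar y^2$ then gives $\|\bar z\|_*^2\le C\lambda K$.

Integrating by parts against the running maximum of $x^2$, and using (EC.8), we get
$$\mathbb E\int_0^\tau x^2|\bar z|^2dt\le\|\bar z\|_*^2\,\mathbb E\sup_{t\le\tau}x_t^2\le CM^{-1/2}V .$$
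By Cauchy–Schwarz, therefore,
$$\mathbb E\int_0^\tau x^2z^\flat\cdot z^\dagger dt\ge V/2-CM^{-1/4}V\ge V/4. \tag{EC.10}$$
Also, (EC.9), Doob's inequality, (B1), and (EC.1) give
$$\mathbb E\sup_t\bar y_t^2\le8\,\mathbb E\big[I(\bar\eta)I(u)+I(\bar b)I(z^\dagger)\big]\le CM\big(\|\bar\eta\|^2+\varepsilon^2\big). \tag{EC.11}$$

*Step 2: the two equilibria are far apart if $V$ is large.* Apply the product rule to $x\bar y$ on $[0,\tau]$. By (EC.6) and (EC.9),
$$\begin{aligned}0={}&x_0\bar y_0+\lambda\,\mathbb E\int_0^\tau x^2z^\flat\cdot z^\dagger dt+\mathbb E\int_0^\tau x\Big(\tfrac12|\bar\eta|^2+\bar\eta\cdot(\eta^*-\eta^\circ)\Big)dt\\&-\mathbb E\int_0^\tau(w\cdot\bar\eta+\bar y\,h\cdot f)\,dt+\mathbb E\int_0^\tau\bar y\,dA .\end{aligned}$$
The third term is at least $-K\|\eta^*-\eta^\circ\|^2\ge-CK\varepsilon^2$. The term containing $f$ is at most $C\lambda K\sqrt V\varepsilon\le CK\varepsilon^2$ in absolute value. By (EC.7) and (EC.11), the terms containing $x_0$, $w$, and $A$ are together at most $CM^{3/2}\|\Delta\|(\|\bar\eta\|+\varepsilon)$ in absolute value. The second term is at least $\lambda V/4=\varepsilon\sqrt V/8$ by (EC.10). Hence
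$$V\le CK^2\varepsilon^2+CM^3\|\Delta\|^2\big(1+\|\bar\eta\|^2/\varepsilon^2\big). \tag{EC.12}$$

*Step 3: the two markets are hard to distinguish.* Let $\rho=d\mathbb P^{m^\dagger}/d\mathbb P^m$. The relative entropy of one episode is
$$\mathbb E[\rho-1-\log\rho]=\tfrac12\|\bar b\|^2\le\varepsilon^2/8 .$$
This has two consequences. First, $\mathbb P(\rho<\frac12)\le C\varepsilon^2$. Second, by Pinsker's inequality, the laws of $\lceil\varepsilon^{-2}\rceil$ episodes are within total variation distance $\frac12$.

Since $\pi^{m^\dagger}-\pi^m=-\bar\eta/\kappa$, every strategy $\pi$ satisfies
$$\|\pi-\pi^m\|_m^2+\|\pi-\pi^{m^\dagger}\|_{m^\dagger}^2\ge\tfrac12\,\mathbb E[(\rho\wedge1)I(\bar\eta)] .$$
Integrate this against the common part of the two sample laws, which has mass at least $\frac12$. We obtain $\mathfrak r_m(\lceil\varepsilon^{-2}\rceil)\ge\frac18\mathbb E[(\rho\wedge1)I(\bar\eta)]$. With (EC.1) and (B1),
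$$\|\bar\eta\|^2\le2\,\mathbb E[(\rho\wedge1)I(\bar\eta)]+\mathbb E[I(\bar\eta)\mathbf 1_{\{\rho<1/2\}}]\le16\,\mathfrak r_m(\lceil\varepsilon^{-2}\rceil)+CM\varepsilon^2 .$$
Substitute this into (EC.12), and then into (EC.8). $\square$

### EC.2.5. Completion of the Proof

In every case $\varepsilon^2\le\Upsilon\le C$. For (i), the upper bound follows by using the zero strategy in (2). The algorithm therefore has a level $K_0$ with $M^6\Upsilon/\varepsilon^2\le K_0\le2M^6\Upsilon/\varepsilon^2$.

Take a union bound over Lemma EC.1 and over all candidates and levels in Lemma EC.2. The total failure probability is at most $NMe^{-n\varepsilon^2}\le\varepsilon^2$. Outside the failure event, Lemma EC.5 gives
$$\hat\psi_K(\eta,\eta^\circ)\ge\tfrac14\|\eta-\eta^\circ\|^2-M^3K\varepsilon^2\qquad\text{for all }\eta\in\mathcal H\text{ and all levels }K\ge K_0. \tag{EC.13}$$
By antisymmetry, $\eta^\circ\in\mathcal C_K$ for every such $K$. The loop thus passes the level $K_0$, and $\hat\eta\in\mathcal C_{K_0}$. Applying (EC.13) to $\hat\eta$ gives
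$$\|\hat\eta-\eta^\circ\|^2\le8M^3K_0\varepsilon^2\le16M^9\Upsilon .$$
Since $\hat\pi-\pi^*=-f-(\hat\eta-\eta^*)/\kappa$, we conclude that $\|\hat\pi-\pi^*\|^2\le CM^9\Upsilon$. On the failure event the loss is at most $CM$. The risk is therefore at most $M^{10}\Upsilon$. $\square$

## EC.3. Proof of Theorem 2

In this section, constants may depend on $\alpha'$ but not on $n$ or $D$.

*Step 1: parameters.* Put $l=1/\beta-\beta$, so that $e^{-(L-l)}=\beta^2$. For small $\delta,h>0$, we have $L':=L(1-\delta/T)>l+h$. Define $u,v\in(0,1)$ by
$$l=u(l+h),\qquad e^{-(l+h)}=ve^{-l}+(1-v)e^{-L'}. \tag{EC.14}$$
Write $\varrho=uv=e^{-qh}$. As $h\to0$ and then $\delta\to0$,
$$q\longrightarrow\frac1l+\frac1{1-e^{-(L-l)}}=\frac\beta{1-\beta^2}+\frac1{1-\beta^2}=\frac1{1-\beta}.$$
Fix $\delta$ and $h$ such that $q>1$ and $\alpha'':=\min\{1,2-2/q\}<\alpha'$.

*Step 2: the markets.* Let $t_j=\delta(j+1)/(j+2)$ for $j\ge0$, and let $s_j$ be the midpoint of $[t_{j-1},t_j]$. Let $\Phi$ be the standard normal distribution function. For $j\ge1$ define two events:

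- $U_j$: the standardized increment of $\zeta^1$ over $[t_{j-1},s_j]$ is at most $\Phi^{-1}(u)$.
- $V_j$: the standardized increment of $\xi^1$ over $[s_j,t_j]$ is at most $\Phi^{-1}(v)$.

Let $A_0$ be the whole space, and put
$$A_j=\bigcap_{i\le j}(U_i\cap V_i),\qquad \Gamma=\bigcup_{j\ge1}(A_{j-1}\cap U_j\cap V_j^c),\qquad \theta_t=\Theta\,\mathbf e_1\mathbf 1_\Gamma\mathbf 1_{\{t>\delta\}},$$
where $\mathbf e_1$ is the first unit vector. Thus the stock earns a premium after time $\delta$ exactly when the first failure among $U_1,V_1,U_2,\dots$ is of type $V$. Note that $\mathbb W(A_j)=\varrho^j$.

Let $J\ge1$ be the least integer with $\varrho^J\le D/(2n)$. Let $\iota$ be a function of $\zeta^1_{t_0}$ that is uniform on $\{1,\dots,D\}$ under $\mathbb W$. Define
$$b_t^\omega=\mathbf e_1\,\mathbf 1_{(t_J,s_{J+1}]}(t)\,\mathbf 1_{A_J\cap\{\omega_\iota=1\}} .$$
All these markets agree with $\mathbb W$ on $\mathcal F_{t_J}$. When the drift is active, it lowers the conditional probability of $U_{J+1}$ to
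$$u_J=\Phi\big(\Phi^{-1}(u)-\sqrt{s_{J+1}-t_J}\big),\qquad\text{so that}\quad u-u_J\ge c/J .$$

*Step 3: their equilibria.* We construct a bounded solution of (5), which identifies the equilibrium by Proposition 1. On $[\delta,T]$, take $y_t=L(1-t/T)\mathbf 1_\Gamma$, $\eta=a\theta$, and $z=0$. On $[0,\delta]$ the equation is
$$dy=\tfrac12|\eta|^2dt+\eta\cdot dB+z\cdot d\tilde B. \tag{EC.15}$$
It holds with $\eta=0$ when $y$ is a martingale driven by $\tilde B$. It holds with $z=0$ when $e^{-y}$ is a martingale driven by $B$. Use the first form on $[0,t_0]$ and on each $[t_{j-1},s_j]$, and the second form on each $[s_j,t_j]$. It suffices to give consistent values at the endpoints.

After the first failure, $y$ stays at $0$ if that failure is of type $U$, and at $L'$ if it is of type $V$. A failure occurs almost surely, so $y_\delta=L'\mathbf 1_\Gamma$, as required.

On $\{\omega_\iota=0\}$, take $y_{t_j}=l$ on $A_j$ and $y_{s_j}=l+h$ on $A_{j-1}\cap U_j$. These values are consistent by (EC.14).

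On $\{\omega_\iota=1\}$, use the same values from time $s_{J+1}$ onward. For $j\le J$, take $y_{t_j}=l_j$ on $A_j$ and $y_{s_j}=l_{j-1}/u$ on $A_{j-1}\cap U_j$, where
$$l_J=u_J(l+h),\qquad l_{j-1}=\Psi(l_j),\qquad \Psi(t)=-u\log\big(ve^{-t}+(1-v)e^{-L'}\big).$$

On $[t_0,t_J]$, denote the integrand $\eta$ in the two cases by $\eta^0$ and $\eta^1$. Both are independent of $\iota$. The equilibrium on this interval is $-\eta^{\omega_\iota}/\kappa$.

*Step 4: separation.* The function $\Psi$ is concave, with $\Psi(l)=l$ and $\Psi'(l)=\varrho e^h$. Put $\Delta_J=l-l_J\ge c/J$. The tangent line at $l$ gives
$$l-l_j\ge\Delta_J(\varrho e^h)^{J-j}.$$
For $j<J$, take conditional expectations in (EC.15) in the two cases and subtract:
$$l-l_j=\Delta_J\varrho^{J-j}+\frac12\mathbb E^{\mathbb W}\Big[\int_{t_j}^{t_J}\big(|\eta^1|^2-|\eta^0|^2\big)dt\,\Big|\,A_j\Big].$$
The same equation shows that $\mathbb E^{\mathbb W}[\int_{t_j}^{t_J}|\eta^i|^2dt\mid A_j]\le2L$ for $i=0,1$. Put $\mathsf d^2=\mathbb E^{\mathbb W}\int_{t_0}^{t_J}|\eta^1-\eta^0|^2dt$. By Cauchy–Schwarz,
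$$\Delta_J\varrho^{J-j}\big(e^{h(J-j)}-1\big)\le\sqrt{2L}\,\mathsf d\,\varrho^{-j/2}.$$
The choice $j=0$ gives $\mathsf d^2\ge c\Delta_J^2\varrho^{J(2-2/q)}$. The choice $j=J-1$ gives $\mathsf d^2\ge c\Delta_J^2\varrho^J$. Since $\varrho^J>\varrho D/(2n)$,
$$\mathsf d^2\ge cJ^{-2}\varrho^{J\alpha''}\ge c\,\varrho^{J\alpha'}\ge c\,(D/n)^{\alpha'}. \tag{EC.16}$$

*Step 5: Assouad's argument.* The loss in market $m_\omega$ is at least
$$\sum_{i=1}^D\mathbb E^{\mathbb W}\Big[\mathbf 1_{\{\iota=i\}}\int_{t_0}^{t_J}\big|\hat\pi+\eta^{\omega_i}/\kappa\big|^2dt\Big].$$
The two possible targets in the $i$th term are at squared distance $\mathsf d^2/(\kappa^2D)$.

Suppose that $\omega$ and $\omega'$ differ only in coordinate $i$. Their one-episode densities agree outside $A_J\cap\{\iota=i\}$, an event of probability $\varrho^J/D$ in both markets. Their $n$-episode laws are therefore within total variation distance $n\varrho^J/D\le\frac12$. The expected $i$th term, averaged over $\omega$ and $\omega'$, is thus at least $\mathsf d^2/(8\kappa^2D)$. Summing over $i$ and averaging over $\omega$ gives an average risk of at least $\mathsf d^2/(8\kappa^2)$. Now apply (EC.16). The case $D=1$ gives the bound on $\mathfrak r_m(n)$. $\square$

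## EC.4. Proof of Corollary 1

Put $t=\log N/n$. For the upper bound, run Algorithm 1 with $\lfloor n/2\rfloor$ episodes in each half and $\varepsilon^2=12t\log(1/t)$. The sample size condition of Theorem 1 holds for small $t$. Part (ii) applies for every $\beta'\in(0,\alpha/2)$, uniformly over markets and classes. Hence $\mathfrak R(n,N)\le t^{\alpha-o(1)}$.

For the lower bound, apply Theorem 2 with $D=\lfloor\log_2N\rfloor$, and take $\Pi_0=\{\theta\}$ and $\Pi_1=\{\pi^{m_\omega}:\omega\in\{0,1\}^D\}$. Since $\alpha'>\alpha$ is arbitrary, $\mathfrak R(n,N)\ge t^{\alpha+o(1)}$.

Finally, the left side of (10) is decreasing in $\beta$. It equals $\frac32+\log4$ at $\beta=\frac12$ and is asymptotic to $1/\beta$ as $\beta\to0$. This gives the last two assertions. $\square$
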